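\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\LL}{\mathcal L}
\newcommand{\bs}{\beta^\ast}
\DeclareMathOperator{\supp}{supp}

\title{Demixing Sparse Signals from Saturated and Corrupted Observations:\\
Recovery at Every Stationary Point without Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two vectors of total sparsity $s$ are superposed in incoherent bases and
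observed through $m$ Gaussian measurements and a known monotone link.
Takbiri bounded the error of those stationary points of a Huberized
folded-concave program that already lie within the noise level of the
truth, at a sample size that grows with the signal-to-noise ratio. We
remove both restrictions. For $m\gtrsim s\log(n/s)$, at any noise level,
a stationary point anywhere in a ball of fixed radius attains the
minimax rate unless it has too many large coordinates. The permitted
number is of order $\min\{m/\log n,1/\varepsilon\}$, where $\varepsilon$
is the coherence, and neither term can be improved. If the concave part
of the penalty is confined to that many coordinates, \emph{every}
stationary point attains the minimax rate, and the oracle rate for
strong signals. The link may saturate and have corners, as $\tanh$ and
hard clipping do. The noise needs no moments, and an adversary who
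overwrites a small fraction $\nu$ of the data adds only
$\nu\sqrt{\log(e/\nu)}$ times the noise scale to the error. For smooth
links a proximal iteration reaches this accuracy from any starting point.
\end{abstract}

\section{Introduction}

A sensor that saturates and occasionally fails turns linear measurements
of a mixture into data of the form
\begin{equation}\label{eq:model}
y_i=g(\inner{a_i}{x^\ast})+e_i+o_i,\qquad
x^\ast=\Phi w^\ast+\Psi z^\ast,\qquad i=1,\dots,m .
\end{equation}
Here $\Phi,\Psi$ are orthonormal bases of $\R^n$, $e$ is noise, and $o$
is a sparse vector of gross errors. The goal is to recover the
$s$-sparse pair $\bs=(w^\ast,z^\ast)$.

Soltani and Hegde \cite{SH} treated this problem by hard thresholding,
with known sparsity and no gross errors. Takbiri \cite{T} combined the
Huber loss with SCAD or MCP \cite{FL,Z}. The main result of that paper
\cite[Theorem~3 and Corollary~1]{T} is an error bound of order
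$\sigma\sqrt{s\log(n)/m}$ at stationary points, for symmetric noise of
variance $\sigma^2$. It has three substantial restrictions.
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item The stationary point is assumed to lie within a distance
$r_H\asymp\sigma$ of $\bs$.
\item An $\ell_1$ side constraint forces
$m\gtrsim(\norm{\bs}_2/\sigma)^2s\log n$, which diverges as $\sigma\to0$.
\item The slope of $g$ must exceed some $\ell_g$ over the whole range of
the measurements, and the concavity of the penalty must be below
$\ell_g^2/16$. For $\tanh$ the constant in the bound is then at least of
order $\exp(4\norm{x^\ast}_2\sqrt{2\log(2mn)})$. Active hard clipping is
excluded.
\end{itemize}
The first two restrictions come from the general theory of Loh and
Wainwright \cite{LW,L}. Non-local results for nonlinear links are known
for the $\ell_1$ penalty: Yang et al.\ \cite{Y} treat the squared loss
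with a slope bounded below, and Mei, Bai and Montanari \cite{MBM} treat
smooth losses, including sigmoid links, on a Euclidean ball. For concave
penalties without a side constraint, \cite{ZZ,WLZ,FZ} analyze local
solutions that are sparse or are reached along a path, mainly in linear
models. Huber regression with corrupted responses is well understood for
$g=\mathrm{id}$ \cite{DT,dNS,SF}. We know of no result that covers all
stationary points of a debiasing penalty when the link saturates, with
or without outliers.

\subsection{Contributions}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Error bound without localization
(Sec.~\ref{ssec:main}).} Theorem~\ref{thm:main} removes all three
restrictions. In their place it asks for a bound on the number of
coordinates that the penalty leaves nearly unshrunk, which can be read
off the computed point. It applies to the objective of \cite{T}, and to
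fixed points of $\ell_q$ thresholding, whose statistical analysis was
left open there.
\item \textbf{An estimator with no spurious stationary points
(Sec.~\ref{ssec:oracle}).} With a budgeted penalty, a Huber threshold
$\delta$ and $m\gtrsim s\log(2en/s)$, every stationary point obeys
\[
\norm{\beta-\bs}_2\lesssim\delta\Bigl(\sqrt{\frac{s+t+s_0\log(2en/s)}m}
+\nu\sqrt{\log(e/\nu)}\Bigr)
\]
with probability $1-5e^{-t}$ (Corollary~\ref{cor:rate}). Here $s_0\le s$
counts the weak coefficients and $\nu$ is the fraction of outliers.
\item \textbf{Algorithm (Sec.~\ref{sec:alg}).} For links with Lipschitz
derivative, this accuracy is reached from any initial point in an
explicitly bounded number of steps.
\item \textbf{Sharpness (Sec.~\ref{ssec:sharp}).} The permitted number
of unshrunk coordinates is optimal up to a constant factor.
\end{enumerate}

Several ingredients are borrowed. The sign-definite splitting of the
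gradient is from \cite{T}. Deducing crude sparsity from a bounded score,
and then refining it, follows Belloni and Chernozhukov \cite{BC}. The
budgeted penalty and the iteration are modelled on the trimmed $\ell_1$
penalty and its difference-of-convex treatment \cite{GTT,Yun}. The error
bound in \cite{Yun} grows with the square root of the budget, whereas
ours does not depend on it. The lower bound uses a conditional second
moment in the manner of Gamarnik and Zadik \cite{GZ}.

\section{Problem Formulation}

\subsection{Model and assumptions}

Let $B=[\Phi\ \Psi]$, so $\norm B=\sqrt2$, and let $A$ have rows $a_i$.
Norms without a subscript are Euclidean or operator norms. Let $S$ be a
set of size $s\ge1$ containing $\supp\bs$, and put $\LL=\log(2en/s)$.
The Huber function $h_\delta$ has $h_\delta(0)=0$ and derivative
$\psi(u)=\max\{-\delta,\min\{u,\delta\}\}$. Constants $c,C$ are absolute
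unless stated otherwise.

\begin{assumption}[Sensing]\label{as:sens}
The $a_i$ are independent $\mathcal N(0,I_n)$ vectors.
\end{assumption}

\begin{assumption}[Link]\label{as:link}
$g(u)=g(0)+\int_0^ug'$, where $g'$ is right-continuous, is continuous at
$0$, and satisfies $0\le g'\le L_g$. For some $\tau\in(0,\infty]$,
$g'\ge\ell_g>0$ on $(-\tau,\tau)$. Moreover $g'=g_1+g_2$, where $g_1$ is
$M_g$-Lipschitz and $g_2$ has total variation at most $V_g$.
\end{assumption}

The number $\tau$ need not grow with $m$ or $n$. Both $\tanh$ and
clipping to $[-1,1]$ qualify with $\tau=L_g=1$, $\ell_g=0.4$, $M_g=0$
and $V_g=2$.

\begin{assumption}[Dictionary]\label{as:dict}
There is $K\ge32s$ such that
$\norm{\Delta_U}\le2\norm{B\Delta}+2\norm{\Delta_{U^c}}_1/\sqrt K$ for
all $\Delta\in\R^{2n}$ and all $|U|\le K$.
\end{assumption}

This is a robust null space property \cite{FR}. By Lemma~\ref{lem:geo}
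it holds with $K=1/\varepsilon$ under the hypothesis
$\varepsilon s\le1/32$ of \cite{T}, where
$\varepsilon=\max_{i,j}|(\Phi^\top\Psi)_{ij}|$.

\begin{assumption}[Noise and outliers]\label{as:noise}
The $e_i$ are i.i.d., independent of $A$, and
$\Prob(|e_i|\le\delta/2)\ge p>0$. Either $\E\psi(e_i)=0$ or $g-g(0)$ is
odd. The vector $o$ has at most $\nu m$ nonzero entries and may depend
arbitrarily on $(A,e,\bs)$.
\end{assumption}

Symmetric noise of variance at most $\sigma^2$ qualifies with
$\delta=4\sigma$ and $p=3/4$. We write $\bar\nu=\nu\sqrt{\log(e/\nu)}$.

\subsection{Penalty family}

As in \cite{T}, $P_\lambda$ is even and continuous with $P_\lambda(0)=0$.
Its derivative on $(0,\infty)$ is nonincreasing and $\rho$-Lipschitz,
equals $\lambda$ at $0^+$, and vanishes on $[a\lambda,\infty)$. We do not
require $\rho$ to be small. The function $H(u)=\lambda|u|-P_\lambda(u)$
is even, convex and $C^1$, with $|H'(u)|\le\min\{\lambda,\rho|u|\}$.

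\begin{definition}[Budgeted penalty]
For an integer $k\le2n$, let $H_k(\beta)=\max_{|I|=k}\sum_{j\in I}H(\beta_j)$.
The budgeted penalty is $\lambda\norm\beta_1-H_k(\beta)$. It applies
$P_\lambda$ to the $k$ entries of largest magnitude and $\lambda|\cdot|$
to the others.
\end{definition}

\subsection{The estimator}

Define
\[
f(\beta)=\frac1m\sum_ih_\delta\bigl(y_i-g(\inner{a_i}{B\beta})\bigr),\qquad
F_k(\beta)=f(\beta)+\lambda\norm\beta_1-H_k(\beta).
\]
The objective of \cite{T} is $F=F_{2n}$. We have $F_k\ge F$, with
equality on $k$-sparse vectors.

The feasible set $\Omega\ni\bs$ is a closed convex subset of
$\mathbb B_R=\{\norm\beta\le R\}$ that is preserved when a coordinate is
set to zero. The main example is $\mathbb B_R$ itself, which \cite{T}
also imposes. Intersecting it with an $\ell_1$ ball is allowed but never
needed. If $\tau=\infty$ and $M_g=0$ we allow $R=\infty$, and read
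$M_gR=0$ and $\tau/R=\infty$. For hard clipping a finite radius is
unavoidable, since any large multiple of a coordinate vector is a local
minimizer.

By the sum and chain rules, each element of the Clarke subdifferential
$\partial f(\beta)$ has the form
\begin{equation}\label{eq:grad}
G=-\frac1mB^\top\sum_i\psi(y_i-g(u_i))\,\theta_ia_i,\qquad
u_i=\inner{a_i}{B\beta},
\end{equation}
where $\theta_i$ is a \emph{slope at $u_i$}, that is, a number between
$g'(u_i^-)$ and $g'(u_i)$. A point $\beta\in\Omega$ is \emph{stationary}
for $F_k$ if
$0\in\partial f(\beta)+\lambda\partial\norm\beta_1-\partial H_k(\beta)+N_\Omega(\beta)$,
with $N_\Omega$ the normal cone. This includes all local minimizers. The
main theorem needs only the following weaker notion.

\begin{definition}[Balanced point]\label{def:bal}
Let $\zeta\ge0$. A point $\beta\in\Omega$ is \emph{$\zeta$-balanced} with
multiplier $\xi$ if $\norm{G+\xi+\mathsf n}\le\zeta$ for some
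$G\in\partial f(\beta)$ and $\mathsf n\in N_\Omega(\beta)$, and for all $j$,
\[
\xi_j\beta_j\ge0,\qquad|\xi_j|\le\lambda,\qquad
|\xi_j|\ge\lambda/2\ \text{ whenever }0<|\beta_j|\le\lambda/(2\rho).
\]
Coordinate $j$ is \emph{free} if $\beta_j\ne0$ and $|\xi_j|<\lambda/2$.
\end{definition}

\begin{lemma}\label{lem:bal}
A stationary point of $F_k$ is $0$-balanced and has at most $2k$ free
coordinates.
\end{lemma}

\begin{proof}
Its multiplier is $\xi_j=\lambda\varsigma_j-\pi_jH'(\beta_j)$, where
$\varsigma\in\partial\norm\beta_1$ and $\pi$ is a convex combination of
indicators of maximizing sets $I$. The three conditions follow from
$|H'(u)|\le\min\{\lambda,\rho|u|\}$. A free coordinate has $\pi_j>1/2$,
and $\sum_j\pi_j=k$.
\end{proof}

\section{Algorithm and Convergence}\label{sec:alg}

In this section $\Omega=\mathbb B_R$ with $R<\infty$, and $g'$ is
Lipschitz. Then $\nabla f$ is Lipschitz with constant
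$L_f=(L_g^2+\delta\,\mathrm{Lip}(g'))\norm{AB}^2/m$.

\begin{framed}
\noindent\textbf{Algorithm.} Fix $\bar L\ge\max\{L_f,\rho,L_g^2\}$,
$\zeta>0$ and any $\beta\in\mathbb B_R$. Repeat:
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item Let $I$ index the $k$ largest $|\beta_j|$, and put
$v_j=H'(\beta_j)\one\{j\in I\}$.
\item Soft-threshold $\beta-(\nabla f(\beta)-v)/\bar L$ at level
$\lambda/\bar L$, and project onto $\mathbb B_R$ to get $\beta^+$.
\item If $3\bar L\norm{\beta^+-\beta}\le\zeta$, output $\beta^+$.
Otherwise set $\beta=\beta^+$.
\end{enumerate}
\end{framed}

\begin{theorem}[Termination]\label{thm:alg}
The algorithm stops within
$1+36\bar LR\,(\delta L_g\norm{AB}/\sqrt m+\lambda\sqrt{2n})/\zeta^2$
iterations. Its output is $\zeta$-balanced and has at most $k$ free
coordinates.
\end{theorem}

\begin{proof}
Projection onto $\mathbb B_R$ is a positive rescaling, so it preserves
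$\partial\norm\cdot_1$. Hence
\begin{equation}\label{eq:kkt}
\nabla f(\beta)-v+\bar L(\beta^+-\beta)+\lambda\varsigma+\mathsf n=0,\qquad
\varsigma\in\partial\norm{\beta^+}_1,\quad\mathsf n\in N_\Omega(\beta^+).
\end{equation}
Pairing with $\beta^+-\beta$ gives
\[
\inner{\nabla f(\beta)-v}{\beta^+-\beta}+\lambda\norm{\beta^+}_1-\lambda\norm\beta_1
\le-\bar L\norm{\beta^+-\beta}^2.
\]
Since $v\in\partial H_k(\beta)$ and $L_f\le\bar L$, it follows that
$F_k(\beta^+)\le F_k(\beta)-\frac{\bar L}2\norm{\beta^+-\beta}^2$. Each
non-final step therefore lowers $F_k$ by at least $\zeta^2/(18\bar L)$.
The oscillation of $F_k$ on $\mathbb B_R$ is at most
$2R(\delta L_g\norm{AB}/\sqrt m+\lambda\sqrt{2n})$, which gives the count.

At the last step take
$\xi_j=\lambda\varsigma_j-H'(\beta_j^+)\one\{j\in I\}$. By \eqref{eq:kkt},
$\norm{\nabla f(\beta^+)+\xi+\mathsf n}\le(L_f+\rho+\bar L)\norm{\beta^+-\beta}\le\zeta$.
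The conditions on $\xi$ hold as in Lemma~\ref{lem:bal}, and all free
coordinates lie in $I$.
\end{proof}

\section{Statistical Recovery Theory}

Assumptions~\ref{as:sens}--\ref{as:noise} are in force. Fix $t\ge0$ and set
\begin{gather*}
\vartheta=\min\Bigl\{1,\frac\tau{2R}\Bigr\},\qquad
\alpha=\frac{p\,\ell_g^2\vartheta^4}{160},\qquad
\Lambda=L_g+V_g+M_gR,\\
\lambda_0=\Lambda\delta\sqrt{\frac\LL m},\qquad
E_0=\Lambda\delta\sqrt{\frac{s+t}m}+L_g\delta\bar\nu .
\end{gather*}
The constants $\vartheta,\alpha,\Lambda$ do not involve $m$, $n$, $s$ or
$\delta$.

\subsection{Geometry}

\begin{lemma}\label{lem:geo}
(a) The inequality in Assumption~\ref{as:dict} holds with
$K=1/\varepsilon$.
(b) Under Assumption~\ref{as:dict},
$\norm\Delta\le2\norm{B\Delta}+4\norm{\Delta_{U^c}}_1/\sqrt K$ whenever
$|U|\le2K/3$.
\end{lemma}

\begin{proof}
(a) For $|U|\le1/\varepsilon$, the matrix $Q=B_U^\top B_U$ satisfies
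$\norm{Q-I}\le\varepsilon|U|/2\le1/2$. Now use
$\Delta_U=Q^{-1}B_U^\top B\Delta-Q^{-1}B_U^\top B_{U^c}\Delta_{U^c}$,
together with $\norm{Q^{-1}B_U^\top}\le\sqrt2$, $\norm{Q^{-1}}\le2$ and
$\norm{B_U^\top B_{U^c}\Delta_{U^c}}\le\varepsilon\sqrt{|U|}\,\norm{\Delta_{U^c}}_1$.

(b) Add to $U$ the $\lceil K/4\rceil$ largest remaining entries of
$\Delta$, and apply the assumption to the enlarged set, whose size is at
most $K$. Each other entry is at most $4\norm{\Delta_{U^c}}_1/K$ in
magnitude, so together they have Euclidean norm at most
$2\norm{\Delta_{U^c}}_1/\sqrt K$.
\end{proof}

\subsection{Restricted curvature at all scales}

The Huber loss is not strongly convex beyond distance $\delta$. What
survives is that the pull of the gradient toward the truth and its total
size on sparse sets saturate at the same scale. Their ratio stays bounded
on the whole ball.

For $T\supseteq S$, let $\Pi_T$ project onto the span of the columns of
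$B_T$, and put
\[
\Gamma_T=s+t+|T\setminus S|\LL,\qquad\gamma_T=\sqrt{\Gamma_T/m}.
\]

\begin{theorem}[Gradient bounds]\label{thm:grad}
There is an absolute $c_1\in(0,1]$ such that, with probability at least
$1-5e^{-t}$, the following hold for all $T\supseteq S$, all
$\beta,\bs\in\mathbb B_R$ supported in $T$, all admissible $o$, and all
$G\in\partial f(\beta)$. Write $\Delta=\beta-\bs$,
$\omega=\norm{B\Delta}$ and $\bar\omega=\min\{\omega,\delta/L_g\}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\norm{G_T}\le\sqrt2L_g\delta(1+3\gamma_T)$.
\item If $\gamma_T\le c_1p\vartheta^2$, then $G=B^\top(X+Y)$, where
\[
\inner X{B\Delta}\ge\alpha\,\omega\bar\omega,\qquad
\norm{\Pi_TX}\le16L_g^2\bar\omega,\qquad
\norm{\Pi_TY}\le C\bigl(E_0+\lambda_0\sqrt{|T\setminus S|}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $g-g(0)$ is odd, multiply each $(a_i,e_i,o_i,y_i-g(0))$ by an
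independent random sign. This leaves $f$ unchanged, and makes the noise
symmetric and independent of the new Gaussian rows. So we may assume
$\E\psi(e_i)=0$. Since
\[
\sum_{T\supseteq S}e^{-\Gamma_T}\le e^{-s-t}\sum_{j\ge0}\frac{(2n)^j}{j!}
\Bigl(\frac s{2en}\Bigr)^j\le e^{-t},
\]
it suffices to treat one $T$ with failure probability $5e^{-\Gamma_T}$.
We drop the subscript from $\Pi,\Gamma,\gamma$. The rank of $\Pi$ is at
most $\Gamma$.

By fact (F1) of Appendix~\ref{app:unif},
$\norm{A\Pi}\le\sqrt m(1+3\gamma)$ except with probability $e^{-\Gamma}$.
With \eqref{eq:grad} and $B_T^\top=B_T^\top\Pi$, this proves (i). In case
(ii) it gives $\norm{A\Pi}\le4\sqrt m$. Put $u_i^\ast=\inner{a_i}{B\bs}$,
$d_i=g(u_i)-g(u_i^\ast)$, and
\begin{align*}
X&=\frac1m\sum_i[\psi(e_i)-\psi(e_i-d_i)]\theta_ia_i,\\
Y&=-\frac1m\sum_i\psi(e_i)\theta_ia_i
+\frac1m\sum_i[\psi(e_i-d_i)-\psi(e_i-d_i+o_i)]\theta_ia_i .
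\end{align*}

\emph{Curvature part.} Every summand of $\inner X{B\Delta}$ is
nonnegative, because $g$ and $\psi$ are nondecreasing. By
Lemma~\ref{lem:count}, except with probability $e^{-\Gamma}$, at least
$p\vartheta^2m/40$ indices satisfy $|e_i|\le\delta/2$,
$|u_i|,|u_i^\ast|<\tau$ and $u_i-u_i^\ast\ge\vartheta\omega/2$. For these
indices $\theta_i\ge\ell_g$ and
\[
\psi(e_i)-\psi(e_i-d_i)\ge\min\{d_i,\delta/2\}\ge\ell_g\vartheta\bar\omega/2 .
\]
This gives the first bound. For the second, the vector
$(\psi(e_i)-\psi(e_i-d_i))_i$ has norm at most
$\min\{4L_g\omega,2\delta\}\sqrt m\le4L_g\bar\omega\sqrt m$.

\emph{Noise part.} By Lemma~\ref{lem:mult}, except with probability
$2e^{-\Gamma}$, the projection of the first term of $Y$ has norm at most
$C\Lambda\delta\gamma$.

\emph{Outlier part.} Let $l=\lfloor\nu m\rfloor$, and suppose $l\ge1$.
By (F1) and a union bound, except with probability $e^{-\Gamma}$, every
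submatrix of $l$ rows of $A\Pi$ has norm at most
$C(\sqrt{l\log(em/l)}+\sqrt\Gamma)$. The second sum in $Y$ has at most
$l$ nonzero coefficients, each bounded by $2L_g\delta$. The projection of
that term thus has norm at most $CL_g\delta(\bar\nu+\gamma)$. Adding the
last two bounds finishes the proof.
\end{proof}

\subsection{Main error bound}\label{ssec:main}

\begin{theorem}[Error without localization]\label{thm:main}
There are absolute constants $c_0\in(0,1)$, $C_0\ge1/c_0$ and $C_1\ge1$
with the following property. Let $0\le k\le K/2$ and suppose that
\begin{equation}\label{eq:cond}
\lambda\ge\max\Bigl\{C_0\frac{L_g^2+\rho}\alpha\lambda_0,\ \frac{E_0}{\sqrt K}\Bigr\},
\qquad
E_0+\lambda\sqrt s+\lambda_0\sqrt k\le c_0\frac{\alpha\delta}{L_g}.
\end{equation}
On the event of Theorem~\ref{thm:grad}, every $\zeta$-balanced point
$\beta$ with $\zeta\le\lambda\sqrt s/8$ and at most $k$ free coordinates
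outside $S$ satisfies
\[
\norm{\beta-\bs}\le\frac{C_1\mathcal E}\alpha,\qquad
\norm{\beta-\bs}_1\le\frac{C_1\mathcal E}\alpha
\Bigl(\sqrt s+\Bigl(1+\frac\rho\alpha\Bigr)\frac{\mathcal E}\lambda\Bigr),
\]
where $\mathcal E=\norm{\xi_S}+E_0+\zeta\le\lambda\sqrt s+E_0+\zeta$.
\end{theorem}

When $\lambda$ is proportional to $\delta$, the noise scale cancels from
\eqref{eq:cond}. The bounds do not depend on $k$.

\begin{proof}
Let $T=S\cup\supp\beta$, and use the notation of Theorem~\ref{thm:grad}.
Split $T\setminus S$ into the free coordinates $J_0$ and the rest $J_1$,
of sizes $j_0\le k$ and $j_1$. Put $b=\norm{\Delta_{J_1}}_1$. Below, $C$
does not depend on $c_0$ or $C_0$, which are taken small and large enough.

(1) \emph{The point is sparse.} Setting $\beta_j$ to zero preserves
$\Omega$, so $\mathsf n_j\beta_j\ge0$. Hence
$|\xi_j+\mathsf n_j|\ge\lambda/2$ on $J_1$, and
\begin{equation}\label{eq:j1}
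\tfrac\lambda2\sqrt{j_1}\le\norm{G_T}+\zeta .
\end{equation}
By \eqref{eq:cond}, $\zeta\le L_g\delta$. Theorem~\ref{thm:grad}(i) then
gives $\lambda\sqrt{j_1}\le CL_g\delta(1+\gamma_T)$. Therefore
\[
\gamma_T\le\frac{E_0+\lambda_0\sqrt k+\lambda_0\sqrt{j_1}}{\Lambda\delta}
\le\frac\alpha{L_g^2}\Bigl(c_0+\frac C{C_0}(1+\gamma_T)\Bigr).
\]
Since $\alpha/L_g^2\le p\vartheta^2\le1$, this forces
$\gamma_T\le c_1p\vartheta^2$, so Theorem~\ref{thm:grad}(ii) applies. Set
\[
N=\norm{\Pi_TY}+2\norm{\xi_S}+2\zeta .
\]

(2) \emph{Basic inequality.} Pair $G+\xi+\mathsf n$ with $\Delta$. We have
$\inner{\mathsf n}\Delta\ge0$, and $\xi_j\Delta_j=\xi_j\beta_j\ge0$ for
$j\notin S$. Thus
\[
\alpha\omega\bar\omega+\tfrac\lambda2b\le
\norm{\Pi_TY}\,\omega+\norm{\xi_S}\norm{\Delta_S}+\zeta\norm\Delta .
\]
The set $U=S\cup J_0$ has size at most $2K/3$. Assumption~\ref{as:dict}
and Lemma~\ref{lem:geo}(b) give
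\begin{equation}\label{eq:nsp}
\norm{\Delta_S}\le2\omega+2b/\sqrt K,\qquad\norm\Delta\le2\omega+4b/\sqrt K .
\end{equation}
Moreover
$(2\norm{\xi_S}+4\zeta)/\sqrt K\le\frac52\lambda\sqrt{s/K}\le0.45\lambda$.
Hence $\alpha\omega\bar\omega+\lambda b/20\le N\omega$. If $\omega=0$,
then $b=0$ and $\Delta=0$. Otherwise
\begin{equation}\label{eq:basic}
\alpha\bar\omega\le N,\qquad b\le20N\omega/\lambda .
\end{equation}

(3) \emph{Eliminating $j_1$.} Return to \eqref{eq:j1}, now with
Theorem~\ref{thm:grad}(ii) and \eqref{eq:basic}:
\[
\lambda\sqrt{j_1}\le C(L_g^2\bar\omega+N)\le CL_g^2N/\alpha .
\]
Thus $\lambda_0\sqrt{j_1}\le CN/C_0$. This term can be absorbed in the
bound $N\le C(\mathcal E+\lambda_0\sqrt{j_0}+\lambda_0\sqrt{j_1})$, which
leaves
\begin{equation}\label{eq:N}
N\le C(\mathcal E+\lambda_0\sqrt{j_0}).
\end{equation}

(4) \emph{The point is localized.} By \eqref{eq:N} and \eqref{eq:cond},
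$N<\alpha\delta/L_g$. Then \eqref{eq:basic} gives $\bar\omega<\delta/L_g$,
so $\omega=\bar\omega\le N/\alpha$. Also $N\le C\lambda\sqrt K$, by
\eqref{eq:N} and the lower bound on $\lambda$. From \eqref{eq:nsp} and
\eqref{eq:basic} we get $\norm\Delta\le C\omega\le CN/\alpha$.

(5) \emph{Eliminating $j_0$.} On $J_0$ we have
$|\Delta_j|=|\beta_j|>\lambda/(2\rho)$, so
$\sqrt{j_0}\le2\rho\norm\Delta/\lambda$. Hence
$\lambda_0\sqrt{j_0}\le2\alpha\norm\Delta/C_0\le CN/C_0$. Absorbing this
in \eqref{eq:N} gives $N\le C\mathcal E$, which proves the first bound.
The second follows from
\[
\norm\Delta_1\le(\sqrt s+\sqrt{j_0})\norm\Delta+b
\le\sqrt s\norm\Delta+\frac{2\rho\norm\Delta^2}\lambda+\frac{20N^2}{\alpha\lambda}.
\qedhere
\]
\end{proof}

\begin{corollary}[The objective of \cite{T}]\label{cor:orig}
On the event of Theorem~\ref{thm:grad}, a stationary point $\beta$ of $F$
satisfies $\norm{\beta-\bs}\le C_1(\lambda\sqrt s+E_0)/\alpha$ in each of
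the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item Condition \eqref{eq:cond} holds with some $k\le K/2$, and at most
$k$ entries of $\beta$ exceed $\lambda/(2\rho)$ in magnitude.
\item Condition \eqref{eq:cond} holds with $k=0$ and with $c_0/2$ in place
of $c_0$, $K\ge m/\LL$, and $\norm{\beta-\bs}\le r_H=\delta/(8L_g)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Free coordinates exceed $\lambda/(2\rho)$ in magnitude, which proves (a).
In case (b), at most $k=(2\rho r_H/\lambda)^2$ of them lie outside $S$.
For this $k$,
$\lambda_0\sqrt k\le2\alpha r_H/C_0\le c_0\alpha\delta/(2L_g)$. So
\eqref{eq:cond} holds, and $k\le m/(2\LL)\le K/2$.
\end{proof}

Case (b) is the localized statement of \cite{T}, without the side
constraint or the dependence of $m$ on the signal-to-noise ratio.
Remark~\ref{rem:gap} shows that it needs a condition on $K$. One price is
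paid: our lower bound on $\lambda$ contains the factor
$(L_g^2+\rho)/\alpha$. This is a constant when the link, $R$, $p$ and
$\rho$ are fixed.

\subsection{Oracle rate at every stationary point}\label{ssec:oracle}

Let $s_0$ be the number of $j\in S$ with
$|\bs_j|<(a+6C_1/\alpha)\lambda$.

\begin{proposition}\label{prop:oracle}
Let $2s\le k\le K/4$, and let \eqref{eq:cond} hold with $2k$ in place of
$k$. On the event of Theorem~\ref{thm:grad},
\[
\norm{\beta-\bs}\le3C_1(\lambda\sqrt{s_0}+E_0+\zeta)/\alpha
\]
for every stationary point $\beta$ of $F_k$ (with $\zeta=0$), and for
every output $\beta$ of the algorithm with $\zeta\le\lambda\sqrt s/8$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} applies, by Lemma~\ref{lem:bal} or
Theorem~\ref{thm:alg}. Let $\beta'=\beta$ for a stationary point, and let
$\beta'$ be the preceding iterate for an output. Then $\Delta'=\beta'-\bs$
satisfies $\norm{\Delta'-\Delta}\le\zeta/(3\alpha)$.

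Let $S_1$ consist of the $j\in S$ with
$|\bs_j|\ge(a+6C_1/\alpha)\lambda$ and $\xi_j\ne0$. Suppose $j\in S_1$ and
$|\beta_j|>a\lambda$. Then $j$ is missing from one of the $k$-sets $I$
that define $\xi$. Since $H$ is strictly increasing beyond $a\lambda$, it
follows that $|\beta'_j|\le\min_{i\in I}|\beta'_i|$. As
$|I\setminus S|\ge s$, this minimum is at most $\norm{\Delta'}/\sqrt s$.
So every $j\in S_1$, whether or not $|\beta_j|>a\lambda$, satisfies
\[
6C_1\lambda/\alpha\le|\bs_j|-a\lambda\le|\Delta_j|+|\Delta_j'|+\norm{\Delta'}/\sqrt s .
\]
Taking Euclidean norms over $S_1$ gives
$6C_1\lambda\sqrt{|S_1|}/\alpha\le3\norm\Delta+\zeta/\alpha$. Insert
$\norm{\xi_S}\le\lambda\sqrt{s_0}+\lambda\sqrt{|S_1|}$ into
Theorem~\ref{thm:main}, and move $\norm\Delta/2$ to the left side.
\end{proof}

\begin{corollary}[Rates]\label{cor:rate}
Here constants may depend on the link, $R$, $p$, $a$ and $\rho$. For each
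sufficiently large $C_\lambda$ there are $c,C>0$ such that the following
holds. Let
\[
\nu\le c,\qquad2s\le k\le\min\Bigl\{\frac K4,\frac{cm}\LL\Bigr\},\qquad
\lambda=C_\lambda\delta\Bigl(\sqrt{\frac\LL m}+\frac{\bar\nu}{\sqrt K}\Bigr),\qquad
t\le2s\LL .
\]
With probability at least $1-5e^{-t}$, every stationary point $\beta$ of
$F_k$ satisfies
\begin{equation}\label{eq:rate}
\norm{\beta-\bs}\le C\delta\Bigl(\sqrt{\frac{s+t+s_0\LL}m}+\bar\nu\Bigr).
\end{equation}
So does every output of the algorithm with $\zeta=\delta\sqrt{s/m}$. With
probability at least $1-5e^{-s\LL}$, the bound
$C\delta(\sqrt{s\LL/m}+\bar\nu)$ holds for all $s$-sparse $\bs\in\Omega$
simultaneously.
\end{corollary}

\begin{proof}
Since $s+t\le3s\LL\le K\LL$, a large $C_\lambda$ gives the first part of
\eqref{eq:cond}. The left side of the second part is at most
$C\delta(\sqrt{k\LL/m}+\bar\nu)$, so that part holds for small $c$. Apply
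Proposition~\ref{prop:oracle}. For the last claim take $t=2s\LL$ and a
union bound over the at most $e^{s\LL}$ sets $S$.
\end{proof}

\begin{remark}[Optimality and tuning]
Take Gaussian noise, $\delta=4\sigma$ and $\nu=0$. The Kullback--Leibler
divergence between two signals is at most
$mL_g^2\norm{\beta-\beta'}^2/\sigma^2$. The usual Fano bound
\cite{RWY,Y} therefore shows that $\sigma\sqrt{s\LL/m}$ is the minimax
order whenever it is below $R$. For $s_0=0$, \eqref{eq:rate} has the
oracle order $\sigma\sqrt{s/m}$. In \cite[Proposition~1]{T} that order
requires either correct support or bounded $s$.

If $K=1/\varepsilon$, then $s\le\sqrt n$ and $\LL\asymp\log n$, so
$\lambda$ and $k$ can be chosen without knowing $s$. If $K\ge m/\LL$, the
term $\bar\nu/\sqrt K$ can be omitted from $\lambda$.
\end{remark}

\subsection{Sharpness}\label{ssec:sharp}

Theorem~\ref{thm:main} allows $\min\{cm/\LL,K/2\}$ free coordinates.
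Neither term can be enlarged by more than a constant factor.

\begin{theorem}\label{thm:sharp}
Let $\nu=0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Fix a link with $g'>0$ almost everywhere, a symmetric law of unit
variance for $\bar e_i$, and $a,\rho,C_\lambda>0$. Let $e_i=\sigma\bar e_i$,
$\delta=4\sigma$, $\lambda=C_\lambda\sigma\sqrt{\log(n)/m}$, $z^\ast=0$
and $\norm{w^\ast}=1$. There are constants $W,\sigma_0>0$ with the
following property. If $m\to\infty$ with $n\ge m^3$, $K\ge m$,
$s\log n=o(m)$ and $0<\sigma\le\sigma_0$, then with probability tending to
one $F$ has a local minimizer $\beta\in\mathbb B_2$ with at most
$2Wm/\log n$ free coordinates and
\[
W\sigma/2\le\norm{\beta-\bs}\le2W\sigma .
\]
\item Let $n=4^l$, $\Phi=I$, and let $\Psi$ be the normalized
Walsh--Hadamard matrix, so that $K=1/\varepsilon=\sqrt n$. There is
$v\in\ker B$ with $2K$ nonzero entries, all $\pm1$. Suppose that $e=0$,
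that $\bs$ vanishes on $\supp v$, and that its nonzero entries exceed
$a\lambda$ in magnitude. Then for every link, every $A$ and every
$b>a\lambda$, the point $\bs+bv$ is a local minimizer of $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is proved in Appendix~\ref{app:spur}. For (b), index the
coordinates by $\mathbb F_2^{2l}$ and take a subspace $\mathcal V$ of
dimension $l$. Then $\Psi\one_{\mathcal V^\perp}=\one_{\mathcal V}$, so
$v=(\one_{\mathcal V},-\one_{\mathcal V^\perp})$ lies in $\ker B$. At
$\bs+bv$ the loss vanishes, and each coordinate is a local minimizer of
$P_\lambda$.
\end{proof}

In (a) the error is of order $\sigma$, while the minimax rate is
$o(\sigma)$. Thus the unmodified objective does have spurious minima, even
for $\tanh$, and localization cannot simply be deleted from \cite{T}.

\begin{remark}\label{rem:gap}
Part (b) also shows that the curvature inequality of
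\cite[Theorem~2]{T} needs a further hypothesis. At $\Delta=v$ its left
side is zero, while for $g=\mathrm{id}$ its right side is positive once
$m\gg\sqrt n\log n$. In that regime $\bs+2a\lambda v$ lies within $r_H$ of
the truth, yet its error is of order $\lambda n^{1/4}$, even if $s=1$.
Corollaries~\ref{cor:orig}(a) and~\ref{cor:rate} remain valid there.
\end{remark}

\section{Conclusion}

In Huberized nonlinear demixing, a bound on the number of unshrunk
coordinates certifies the accuracy of a stationary point, with no prior
knowledge of its distance to the truth. Building that bound into the
penalty makes every stationary point rate-optimal from $O(s\log(n/s))$
measurements, for saturating links and at any noise level, and keeps it
stable under a constant fraction of outliers. We have not optimized the
dependence on the link parameters, $R$ and $p$. We do not claim that the
factor $\sqrt{\log(e/\nu)}$ is necessary, and we have not treated unknown
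links.

\appendix

\section{Proximal operators}\label{app:prox}

Following She's use of fixed points \cite{She}, we check that
Theorem~\ref{thm:main} covers $\ell_q$ penalties with $0<q<1$. Fix
$\mu,\bar L>0$ and put
\[
u_0=\Bigl(\frac{2\mu(1-q)}{\bar L}\Bigr)^{1/(2-q)},\qquad
\lambda=\frac{2-q}{2-2q}\bar Lu_0,\qquad\rho=\frac{\bar L}{1-q}.
\]
The proximal map of $\mu|\cdot|^q/\bar L$ returns $0$ only for inputs of
magnitude at most $\lambda/\bar L$, and its nonzero outputs have magnitude
at least $u_0$ \cite{MS}. Suppose $\beta\in\Omega$ is obtained by applying
this map to $\beta-G/\bar L$ for some $G\in\partial f(\beta)$, and set
$\xi=-G$. If $\beta_j=0$, then $|\xi_j|\le\lambda$. Otherwise
$\xi_j=\mu q|\beta_j|^{q-1}\operatorname{sign}\beta_j$, so
$|\xi_j|\le\mu qu_0^{q-1}\le\lambda$, and $|\beta_j|\ge u_0>\lambda/(2\rho)$.
Hence $\beta$ is $0$-balanced. Under \eqref{eq:cond}, every $k$-sparse
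fixed point with $k\le K/2$ therefore has error at most
$C_1(\lambda\sqrt s+E_0)/\alpha$. For fixed $\bar L$, the corresponding
weight is $\mu\asymp\lambda^{2-q}$.

\section{Uniform bounds}\label{app:unif}

Besides symmetrization and the bounded differences inequality, we use
three standard facts \cite{LT,V}. The $\epsilon_i$ are independent random
signs.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=0pt]
\item An $l\times D$ standard Gaussian matrix has norm at most
$\sqrt l+\sqrt D+u$ with probability at least $1-e^{-u^2/2}$.
\item If the $\varphi_i$ are $M$-Lipschitz and vanish at $0$, then
$\E\sup_z|\sum_i\epsilon_i\varphi_i(z_i)|\le2M\,\E\sup_z|\sum_i\epsilon_iz_i|$,
where $z$ ranges over any bounded subset of $\R^m$.
\item For a class $\mathcal H$ of sets of VC dimension at most $D\ge1$,
fixed points $x_i$ and weights $w_i$,
$\E\sup_{H\in\mathcal H}|\sum_i\epsilon_iw_i\one_H(x_i)|\le C\sqrt D\norm w$.
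This is Dudley's inequality combined with the VC covering bound for the
measure proportional to $w_i^2$. Intersections of at most five half-spaces
in $\R^D$ have VC dimension $O(D)$.
\end{enumerate}
Below, $E\subseteq\R^n$ is a subspace of dimension $D$, with
$1\le D\le\Gamma\le m$, and $\Pi$ is the projection onto it.

\begin{lemma}[Informative samples]\label{lem:count}
Let $\sqrt{\Gamma/m}\le c_1p\vartheta^2$. With probability at least
$1-e^{-\Gamma}$, for all $x,x'\in E$ of norm at most $2R$, at least
$p\vartheta^2m/40$ indices satisfy
\[
|e_i|\le\delta/2,\quad|\inner{a_i}x|<\tau,\quad|\inner{a_i}{x'}|<\tau,\quad
\inner{a_i}{x-x'}\ge\vartheta\norm{x-x'}/2 .
\]
\end{lemma}

\begin{proof}
A standard Gaussian vector $Z$ in the plane satisfies
\begin{equation}\label{eq:disc}
\Prob(\norm Z<r,\ Z_1\ge r/2)\ge
\Bigl(\frac\pi3-\frac{\sqrt3}4\Bigr)r^2\,\frac{e^{-1/2}}{2\pi}\ge\frac{r^2}{20},
\qquad0<r\le1 .
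\end{equation}
Apply this with $r=\vartheta$ to the projection of $a_i$ on a plane
containing $x$ and $x'$, with first axis along $x-x'$. Each index then
qualifies with probability at least $p\vartheta^2/20$. The events in
question intersect one fixed set with five half-spaces of $E$. By
symmetrization, (F3) and bounded differences, with probability
$1-e^{-\Gamma}$ all their frequencies are within $C\sqrt{\Gamma/m}$ of
their probabilities. Take $c_1\le1/(40C)$.
\end{proof}

\begin{lemma}[Multiplier bound]\label{lem:mult}
Let $\E\psi(e_i)=0$. Outside an event of probability $2e^{-\Gamma}$, the
bound $\norm{A\Pi}\le4\sqrt m$ implies
\[
\Bigl\|\Pi\sum_i\psi(e_i)\theta_ia_i\Bigr\|\le C\Lambda\delta\sqrt{m\Gamma}
\]
for all $x\in E$ with $\norm x\le2R$ and all slopes $\theta_i$ at
$\inner{a_i}x$.
\end{lemma}

\begin{proof}
Let $Q_i=\norm{\Pi a_i}^2\sim\chi^2_D$. Since $Q_i^2\le128e^{Q_i/8}$ and
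$\E e^{Q_i/4}=2^{D/2}$, we have
$\E Q_i^2\one\{Q_i>16\Gamma\}\le128e^{-\Gamma}$. By Markov's inequality,
$\sum_iQ_i^2\one\{Q_i>16\Gamma\}\le128m$ except with probability
$e^{-\Gamma}$. Condition on an $A$ with this property and with
$\norm{A\Pi}\le4\sqrt m$. For a unit vector $v\in E$, the weights
$w_i=\inner{a_i}v$ satisfy $w_i^2\le Q_i$. Hence
\[
\norm w\le4\sqrt m,\qquad\sum_iw_i^2Q_i\le Cm\Gamma .
\]

\emph{Expectation.} Let $Z_v=\sup_x|\sum_i\psi(e_i)w_ig'(\inner{a_i}x)|$.
Symmetrization and $|\psi|\le\delta$ give
$\E Z_v\le2\delta\,\E\sup_x|\sum_i\epsilon_iw_ig'(\inner{a_i}x)|$. Write
\[
g'(u)=g'(0)+[g_1(u)-g_1(0)]+\int\bigl(\one\{u\ge z\}-\one\{0\ge z\}\bigr)\,dg_2(z).
\]
The first term contributes at most $L_g\norm w$ to the last expectation.
For the second, apply (F2) with $\varphi_i(z)=w_i[g_1(z/w_i)-g_1(0)]$ and
$z_i=w_i\inner{a_i}x$, omitting zero weights. It contributes at most
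$4M_gR(\sum_iw_i^2Q_i)^{1/2}$. By (F3), the third contributes at most
$CV_g\sqrt D\norm w$. So $\E Z_v\le C\Lambda\delta\sqrt{m\Gamma}$.

\emph{Deviation.} Changing $e_i$ moves $Z_v$ by at most $2\delta L_g|w_i|$.
Thus $Z_v\le\E Z_v+\delta L_g\norm w\sqrt{6\Gamma}$ except with probability
$e^{-3\Gamma}$. A union bound over a $\frac12$-net of the unit sphere of
$E$, of size at most $5^D\le e^{2\Gamma}$, proves the claim when
$\theta_i=g'(\inner{a_i}x)$.

\emph{Corners.} Almost surely no affine hyperplane of $E$ contains more
than $D$ of the points $\Pi a_i$. So for $x\ne0$, each jump point of $g'$
equals $\inner{a_i}x$ for at most $D$ indices. For $x=0$ no jump point is
met, since $g'$ is continuous at $0$. Therefore
$\sum_i(\theta_i-g'(\inner{a_i}x))^2\le DV_g^2$, and other choices of
slopes change the norm by at most $4\delta V_g\sqrt{mD}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}(a)}\label{app:spur}

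We find a false support that fits the noise almost exactly, and show that
a barrier of the objective surrounds it. Work in units of $\sigma$. Put
$u_i^\ast=\inner{a_i}{x^\ast}$, $\bar\lambda=\lambda/\sigma$,
$\bar P(u)=P_\lambda(\sigma u)/\sigma^2$ and
\[
\phi_i(u)=h_4\bigl(\bar e_i-[g(u_i^\ast+\sigma u)-g(u_i^\ast)]/\sigma\bigr).
\]
Each $\phi_i$ is nonnegative and $4L_g$-Lipschitz, and
\begin{equation}\label{eq:scaled}
\sigma^{-2}F(\bs+\sigma d)=\frac1m\sum_i\phi_i(\inner{a_i}{Bd})
+\sum_j\bar P(\bs_j/\sigma+d_j).
\end{equation}
Let $\chi(u)=\min\{1,|u|\}$. The constant $W$ is chosen large after
$\mu$, $\eta$ and $u_{\max}$ below. Finally $\sigma_0$ is decreased so that
$2W\sigma_0\le1$.

\emph{Step 1: targets.} Let $\tau_1=\min\{1,\tau/2\}$. Choose $0<e_-<e_+$
with $p_1=\Prob(e_-\le|\bar e_i|\le e_+)>0$, and let $b_i$ be the indicator
of $\{|u_i^\ast|\le\tau_1,\ e_-\le|\bar e_i|\le e_+\}$. For a constant
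$u_{\max}\ge e_+/\ell_g$, let $\bar u_i$ be the zero of $\phi_i$ in
$[-u_{\max},u_{\max}]$ if there is one, and $0$ otherwise.

Suppose $\sigma(1+e_+/\ell_g)<\tau_1$ and $b_i=1$. Then the zero exists,
has the sign of $\bar e_i$, and satisfies
$e_-/L_g\le|\bar u_i|\le e_+/\ell_g$. Since $g$ is monotone with
$g'\ge\ell_g$ on $(-2\tau_1,2\tau_1)$, for all $i$ and $u$ we get
\begin{equation}\label{eq:well}
\phi_i(u)\ge h_4\bigl(\ell_gb_i\chi(u-\bar u_i)\bigr).
\end{equation}
Let $r\in\R$ and $x\in\R^n$. By \eqref{eq:disc} and symmetry of the noise,
with probability at least $p_1\tau_1^2/40$ we have $b_i=1$,
$r\bar u_i\ge0$ and $\inner{a_i}x\ge\tau_1\norm x/2$. Hence
\begin{equation}\label{eq:mu}
\E\,b_i\chi(r\bar u_i+\inner{a_i}x)\ge
\mu:=\frac{p_1\tau_1^2}{40}\min\Bigl\{\frac{e_-}{4L_g},\frac{\tau_1}8\Bigr\}
\quad\text{if }\max\{|r|,\norm x\}\ge\tfrac14 .
\end{equation}
Fix $\eta>0$ with $\eta<h_4(\ell_g\mu/4)$ and
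$2\eta+2\sqrt{\rho\eta}\le C_\lambda\mu/14$.

Almost surely $g$ is differentiable at $u_i^\ast$ with positive
derivative. If $u_{\max}g'(u_i^\ast)>|\bar e_i|$, the zero exists for all
small $\sigma$. Also $\phi_i(\bar u_i)\le\bar e_i^2/2$. By dominated
convergence we can choose $u_{\max}$, and then $\sigma_0$, so that
$\E\phi_i(\bar u_i)\le\eta/4$ for all $\sigma\le\sigma_0$. The weak law for
uniformly integrable arrays gives $\frac1m\sum_i\phi_i(\bar u_i)\le\eta/3$
with probability tending to one.

\emph{Step 2: many supports hit the targets.} Let
$k=\lceil Wm/\log n\rceil$. For large $m$, choose $k$ disjoint groups of
$N\ge n^{2/3}/2$ coordinates each, in the $\Phi$-block and outside $S$. Let
$I$ range over the sets with one element from each group. The unit vector
$x_I=B\one_I/\sqrt k$ is orthogonal to $x^\ast$. Let $Z$ count the sets $I$
for which the event
\[
\mathcal A_I=\{|W\inner{a_i}{x_I}-\bar u_i|\le1/W\text{ for all }i\}
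\]
occurs. Condition on $\mathcal D=(u_i^\ast,\bar e_i)_{i\le m}$. For
$W\ge u_{\max}+1$, the $i$th constraint puts a standard Gaussian in a
subinterval of $[-1,1]$ whose probability $q_i$ is at least $1/(3W^2)$.

For two sets $I,I'$, the two Gaussians have correlation
$\varrho=|I\cap I'|/k$. Their joint probability is at most
$q_i^2(3W^2)^{2\varrho}$. For $\varrho>1/2$ this follows from the trivial
bound $q_i$. For $\varrho\le1/2$, the ratio of the joint density to the
product density on $[-1,1]^2$ is at most
$(1-\varrho^2)^{-1/2}e^{\varrho/(1+\varrho)}\le e^{2\varrho}$.

For independent uniform $I,I'$, the overlap $k\varrho$ is
$\mathrm{Bin}(k,1/N)$. If $W\ge12\log(3W^2)$, then
$(3W^2)^{2m/k}\le n^{1/6}$. As $k\le m\le n^{1/3}$ for large $m$,
\[
\frac{\E[Z^2\mid\mathcal D]}{\E[Z\mid\mathcal D]^2}
\le\exp\Bigl(\frac kN(3W^2)^{2m/k}\Bigr)\le\exp(2n^{-1/6}).
\]
Hence $Z/\E[Z\mid\mathcal D]\to1$ in probability.

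\emph{Step 3: one of them has a barrier.} Put $U=S\cup I$ and
\[
\mathcal R_I=\{(r,v)\in\R\times\R^{2n}:|r|\le\tfrac14,\ \norm v\le1,\ Bv\perp x_I\}.
\]
Let $\mathcal B_I$ be the event that
$\frac1m\sum_ib_i\chi(r\bar u_i+\inner{a_i}{Bv})$ is within $\mu/2$ of its
expectation for all $(r,v)\in\mathcal R_I$ satisfying
\begin{equation}\label{eq:l1}
\norm{v_{U^c}}_1\le\tfrac\mu{14}\sqrt{m/\log n}.
\end{equation}
By symmetrization and (F2), the expected maximal deviation is at most
\[
4\Bigl(\frac{u_{\max}}{\sqrt m}+\sqrt{\frac{|U|}m}
+\frac\mu{14}\sqrt{\frac{2\log(4n)}{\log n}}\Bigr)\le0.41\mu+o(1).
\]
Bounded differences gives $\max_I\Prob(\mathcal B_I^c)\to0$.

Given $\mathcal D$, the event $\mathcal A_I$ depends only on $Ax_I$, and
$\mathcal B_I$ depends only on the restriction of $A$ to $x_I^\perp$. So
they are conditionally independent. Let $Z'$ count the sets $I$ for which
$\mathcal A_I$ holds and $\mathcal B_I$ fails. Since
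$\Prob(\mathcal A_I\mid\mathcal D)$ does not depend on $I$,
\[
\E\bigl[Z'/\E[Z\mid\mathcal D]\bigr]\le\max_I\Prob(\mathcal B_I^c)\to0 .
\]
With probability tending to one, some $I$ therefore satisfies both events.
Fix such an $I$.

\emph{Step 4: the local minimizer.} Let $b=W/\sqrt k$ and
$d=(1+r)b\one_I+v$. The map $(r,v)\mapsto d$ is an affine bijection from
$\R\times\{v:Bv\perp x_I\}$ onto $\R^{2n}$. Let $(r,v)$ minimize
\eqref{eq:scaled} over the compact set $\mathcal R_I$. It suffices to show
that this minimizer is interior and has the stated size.

Write $\bar P_\infty=\max\bar P\le a\bar\lambda^2$, and note that
$\bar\lambda^2/b^2\le2C_\lambda^2/W$. At $(0,0)$, the value of
\eqref{eq:scaled} is at most $\eta/3+4L_g/W+(s+k)\bar P_\infty$, and
$s\bar P_\infty=o(1)$. For large $W$ we have $b\ge4a\bar\lambda$. Then
$|d_j|\ge a\bar\lambda$ for all $j\in I$ except the at most $4/b^2$ indices
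with $|v_j|>b/2$. The penalty on $I$ is thus at least
$k\bar P_\infty-8aC_\lambda^2/W$. For large $W$ and $m$, the minimizer
therefore satisfies
\begin{equation}\label{eq:low}
\frac1m\sum_i\phi_i(\inner{a_i}{Bd})+\sum_{j\notin U}\bar P(v_j)\le\eta .
\end{equation}

We have $\bar P(u)\ge\frac{\bar\lambda}2\min\{|u|,\bar\lambda/(2\rho)\}$.
So at most $4\rho\eta/\bar\lambda^2\le m/\log n$ indices $j\notin U$ have
$|v_j|>\bar\lambda/(2\rho)$. Using $\norm v\le1$ on those indices and
\eqref{eq:low} on the others, we get
$\norm{v_{U^c}}_1\le(2\sqrt{\rho\eta}+2\eta)/\bar\lambda$. Thus
\eqref{eq:l1} holds.

Suppose $|r|=1/4$ or $\norm v=1$. In the second case,
Lemma~\ref{lem:geo}(b) with $K\ge m$ gives $\norm{Bv}\ge1/4$ for large $m$.
So \eqref{eq:mu} applies in both cases. On $\mathcal A_I$, the number
$\inner{a_i}{Bd}-\bar u_i$ is within $2/W\le\mu/4$ of
$r\bar u_i+\inner{a_i}{Bv}$. Together with $\mathcal B_I$, this yields
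\[
\frac1m\sum_ib_i\chi(\inner{a_i}{Bd}-\bar u_i)\ge\mu/4 .
\]
By \eqref{eq:well} and Jensen's inequality, the loss is then at least
$h_4(\ell_g\mu/4)>\eta$. This contradicts \eqref{eq:low}.

Hence $\bs+\sigma d$ is a local minimizer of $F$. It has at most
$s+k+m/\log n\le2Wm/\log n$ free coordinates, and
$W/2\le3W/4-1\le\norm d\le5W/4+1\le2W$. \qed

\end{document}
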